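\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{proposition}[equation]{Proposition}
\newtheorem{corollary}[equation]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[equation]{Definition}
\newtheorem{notation}[equation]{Notation}
\newtheorem{remark}[equation]{Remark}
\newcommand{\define}[1]{\emph{\textbf{#1}}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Mat}[1]{\mathcal{M}_{#1}(\mathbb{C})}
\newcommand{\fA}{\mathfrak{A}}
\newcommand{\fB}{\mathfrak{B}}
\newcommand{\fC}{\mathfrak{C}}
\newcommand{\fW}{\mathfrak{W}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\stoch}{\rightsquigarrow}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
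\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Choi}{Choi}
\DeclareMathOperator{\SR}{SR}

\title{Optimal bounds for $k$-positive Bayesian inversion\\ on matrix algebras}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Parzygnat and Russo showed that a completely positive unital map between matrix algebras has a completely positive Bayesian inverse exactly when two conditions hold: a self-adjointness condition, and an inequality that matters only for non-faithful states. We determine how far this inequality can fail when the inverse is only required to be $k$-positive. If the marginal likelihood is not faithful and has non-zero eigenvalues $q_1\ge\dots\ge q_r$, the inequality holds up to the factor $1+\sum_{i=1}^{r-k}1/q_i$. For every such marginal, this factor is optimal as the map, the prior, and the dimension of the prior vary. Schwarz positivity gives the same optimal factor as positivity. When the prior is also fixed, we prove a spectral dichotomy: either the inequality is redundant, or all degrees of positivity up to the smaller rank of the two states give different notions of invertibility. Finally, for each fixed $k$, the existence of a $k$-positive Bayesian inverse is NP-hard to decide and, for suitable states, has no semidefinite description of any size.
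\end{abstract}

\tableofcontents

\section{Introduction and outline}

Complete positivity often comes for free in non-commutative probability. A positive conditional expectation is completely positive~\cite{NTU}, and Parzygnat and Russo~\cite{PR} found a much stronger phenomenon of this kind for Bayesian inversion on matrix algebras. For faithful states, a solution of Bayes' rule that merely preserves adjoints is already completely positive. For non-faithful states, their Bayes' theorem contains a second condition, which arises from a matrix completion problem. One would like to know what this condition measures. If it were forced by positivity of the inverse, their theorem would describe every Bayesian update that sends states to states. We show that it is not forced, and we find the optimal form of it that survives at each degree of positivity.

The following definition is enough to describe the results. We abbreviate ``completely positive unital'' to CPU.

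\begin{definition}
Let $F:\Mat n\stoch\Mat m$ be CPU, let $\omega=\tr(\rho\,\cdot\,)$ be a state on $\Mat m$ (the \define{prior}), and let $\xi:=\omega\circ F=\tr(\sigma\,\cdot\,)$ (the \define{marginal likelihood}). A linear map $G:\Mat m\stoch\Mat n$ is a \define{Bayes map} for $(F,\omega)$ if
\begin{equation}
\xi\big(G(A)B\big)=\omega\big(AF(B)\big)\qquad\forall\;A\in\Mat m,\ B\in\Mat n.
\end{equation}
A unital Bayes map is a \define{$k$-positive Bayesian inverse} if it is $k$-positive, a \define{CPU Bayesian inverse} if it is completely positive, and a \define{Schwarz Bayesian inverse} if $G(A^\dag A)\ge G(A)^\dag G(A)$ for all $A$. The map $F$ is always assumed to be CPU.
\end{definition}

Write $P_\xi$ for the support of $\xi$, a hat for the pseudoinverse, and $F^*$ for the Hilbert--Schmidt dual. Bayes' rule prescribes two parts of the Choi matrix of $G$, namely
\begin{equation}
\fA:=\sum_{i,j=1}^m E_{ij}\otimes\hat\sigma F^*(\rho E_{ij})P_\xi
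\quad\text{and}\quad
\fB:=\sum_{i,j=1}^m E_{ij}\otimes\hat\sigma F^*(\rho E_{ij})P_\xi^\perp .
\end{equation}
By~\cite[Theorem~5.62]{PR}, a CPU Bayesian inverse exists if and only if
\begin{equation}\label{eq:PR}
\fA^\dag=\fA\qquad\text{and}\qquad D:=\tr_{\Mat m}\big(\fB^\dag\hat\fA\fB\big)\le P_\xi^\perp .
\end{equation}

Our main result is Theorem~\ref{thm:main}. Suppose that $\sigma$ is not invertible and has non-zero eigenvalues $q_1\ge\dots\ge q_r$. If a $k$-positive Bayesian inverse exists, then $\fA^\dag=\fA$ and
\begin{equation}\label{eq:ck}
D\le c_k(\sigma)P_\xi^\perp,\qquad\text{where}\qquad c_k(\sigma):=1+\sum_{i=1}^{r-k}\frac1{q_i}
\end{equation}
and the sum is empty when $k\ge r$. For \emph{every} such $\sigma$ and every $k$, no smaller constant is valid for all $m$, $\omega$, and $F$. Each additional degree of positivity therefore removes exactly one reciprocal eigenvalue, until~\eqref{eq:PR} is recovered at $k=r$. When $r\ge k+2$, no bound independent of the spectrum of $\sigma$ exists. The Schwarz inequality, which lies between positivity and $2$-positivity, does not lower the constant $c_1(\sigma)$.

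Two further theorems complete the picture. Theorem~\ref{thm:dichotomy} fixes both $\rho$ and a non-invertible $\sigma$. A single number computed from their spectra decides whether the inequality in~\eqref{eq:PR} is redundant. Whenever it is not, $k$-positive and $(k+1)$-positive invertibility differ for exactly those $k$ that are smaller than both ranks. Theorem~\ref{thm:hard} shows that $k$-positive invertibility is NP-hard to decide and that, in general, it cannot be expressed as a positive semidefinite completion problem that is affine in $F$.

The closest earlier work is~\cite{PR} and its continuation by Giorgetti, Parzygnat, Ranallo, and Russo~\cite{GPRR}, which relates the first condition in~\eqref{eq:PR} to the modular condition of Accardi and Cecchini~\cite{AC}. It is known from these papers that the first condition does not imply the second. The example given in~\cite{PR} has a pure prior, so by Proposition~\ref{prop:upper} below it has no positive Bayesian inverse either. We are not aware of an earlier separation between positive and CPU Bayesian invertibility in this sense. Schwarz maps are used in Parzygnat's categorical treatment of Bayesian inversion~\cite{Pa}. Petz recovery for positive maps, which is a different notion of reversal, is studied by van Luijk and Wilming~\cite{vLW}.

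The upper bound in~\eqref{eq:ck} comes from a compression to $k$ eigenvectors of $\sigma$. Most of the work goes into showing that $k$-positivity yields nothing more. For this, we make $\fA$ nearly vanish on a subspace containing no non-zero vector of Schmidt rank at most $k$. Such a subspace contributes fully to $D$ but is almost invisible to $k$-positivity. It must be invariant under $\rho\otimes\hat\sigma$, be compatible with both states, and carry as much of the trace of $\rho\otimes\hat\sigma$ as possible. We achieve all three by adapting a construction of Cubitt, Montanaro, and Winter~\cite{CMW} to the type classes of a tensor power of $\sigma$.

Section~\ref{sec:choi} parametrizes the matrices $\fA$ and $\fB$. Section~\ref{sec:example} works out the smallest example. Section~\ref{sec:main} formulates the $k$-positive completion problem and proves the main theorem. Section~\ref{sec:fixed} treats fixed pairs of states, and Section~\ref{sec:hard} contains the complexity results.

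\section{Bayes maps and Choi matrices}\label{sec:choi}

\begin{notation}\label{not:main}
Let $\tr_1$ and $\tr_2$ be the partial traces over the first and second factors of $\C^m\otimes\C^n$. Let $H_0,H_1$ be the support and kernel of $\rho$, and let $K_0,K_1$ be those of $\sigma$. Set
\[
s:=\dim H_0,\quad r:=\dim K_0,\quad X:=H_0\otimes K_0,\quad Y:=H_1\otimes K_1,\quad\Lambda:=\rho\otimes\hat\sigma .
\]
The orthogonal projection onto a subspace $Z$ is $P_Z$, and $P_\omega:=P_{H_0}$. Operators between subspaces are extended by zero. Let $f_1,\dots,f_r$ be orthonormal eigenvectors of $\sigma$ for $q_1\ge\dots\ge q_r>0$. Changing the orthonormal basis of $\C^m$ conjugates $\fA$ and $\fB$ by a unitary on the first factor, which affects neither $D$ nor the self-adjointness of $\fA$. We therefore assume $\rho e_j=p_je_j$ in the standard basis, with $p_1\ge\dots\ge p_s>0$.
\end{notation}

\begin{definition}
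The \define{Schmidt rank} $\SR(z)$ of a vector $z$ in a tensor product of two Hilbert spaces is the least number of product vectors with sum $z$. A self-adjoint operator $W$ is \define{$k$-block positive} if $\ip z{Wz}\ge0$ whenever $\SR(z)\le k$. The convex cone generated by the operators $zz^\dag$ with $\SR(z)\le k$ is denoted by $\mathcal S_k$.
\end{definition}

The set of vectors with $\SR(z)\le k$ is closed. The cone $\mathcal S_k$ is closed as well, and it is dual to the cone of $k$-block positive operators. A linear map $G$ is $k$-positive if and only if $\Choi(G):=\sum_{i,j}E_{ij}\otimes G(E_{ij})$ is $k$-block positive. See~\cite{SSZ} for these standard facts.

The assignment $F\mapsto C:=\Choi(F^*)$ identifies the CPU maps satisfying $F^*(\rho)=\sigma$ with the matrices satisfying
\begin{equation}\label{eq:C}
C\ge0,\qquad\tr_2C=\one_m,\qquad\tr_1\big((\rho\otimes\one)C\big)=\sigma .
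\end{equation}
By~\cite[Proposition~5.1]{PR}, $G$ is a Bayes map if and only if $P_\xi G(A)=\hat\sigma F^*(\rho A)$ for all $A$. Since $\rho$ is diagonal, this reads
\begin{equation}\label{eq:bayeschoi}
(\one\otimes P_\xi)\Choi(G)=\Lambda C=\fA+\fB,
\end{equation}
where $\fA=\Lambda C(\one\otimes P_\xi)$ and $\fB=\Lambda C(\one\otimes P_\xi^\perp)$. The assertions about $\fA$ in the next lemma are essentially~\cite[Proposition~5.12]{PR}. What we need in addition is the restriction that $F$ places on $\fB$.

\begin{lemma}\label{lem:normal}
Suppose $\fA^\dag=\fA$. Then $\fA$ is positive, is supported on $X$, and commutes with $\Lambda$. Moreover, $\fB=P_X\fB P_Y$, and $D$ is supported on $K_1$. For each unit vector $v\in K_1$, there is a unique operator $S_v:H_1\to X$ with range inside that of $\fA$ such that $\fB(y\otimes v)=\fA^{1/2}S_vy$ for all $y\in H_1$. It satisfies
\begin{equation}\label{eq:Sv}
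S_vS_v^\dag\le\Lambda\qquad\text{and}\qquad\ip v{Dv}=\tr(S_v^\dag S_v).
\end{equation}
\end{lemma}

\begin{proof}
We have $\tr\big((\rho\otimes P_\xi^\perp)C\big)=\tr(\sigma P_\xi^\perp)=0$, so $C$ vanishes on $H_0\otimes K_1$. Hence $\fB=\Lambda CP_Y$, which gives the claims about the supports of $\fB$ and $D$. The range of $\fA$ lies in $X$. Self-adjointness therefore gives $\fA=\fA P_X=\Lambda C_X$, where $C_X:=P_XCP_X$, and it forces $\Lambda$ and $C_X$ to commute. In particular, $\fA\ge0$, and $\fA$ has the same range as $C_X$.

By the Schur complement criterion for $C\ge0$, we can write $P_XCP_Y=C_X^{1/2}T$, where the range of $T$ lies in that of $C_X$ and $T^\dag T\le P_YCP_Y$. Thus $\fB=\fA^{1/2}\Lambda^{1/2}T$ and $\fB^\dag\hat\fA\fB=T^\dag\Lambda T$. Set $S_vy:=\Lambda^{1/2}T(y\otimes v)$. This gives the equality in~\eqref{eq:Sv}, and the inequality follows from
\[
\|T(y\otimes v)\|^2\le\ip{y\otimes v}{C(y\otimes v)}\le\ip y{(\tr_2C)y}=\|y\|^2 .
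\]
Uniqueness holds because $\fA^{1/2}$ is injective on its range.
\end{proof}

\begin{definition}
An \define{admissible corner} for $(\rho,\sigma)$ is a positive operator $C_X$ on $X$ that commutes with $\Lambda$ and satisfies $\tr_2C_X=P_\omega$ and $\tr_1\big((\rho\otimes\one)C_X\big)=\sigma$.
\end{definition}

Admissible corners form a convex set containing $P_\omega\otimes\sigma$. The following converse to Lemma~\ref{lem:normal} supplies most of our examples.

\begin{lemma}\label{lem:realize}
Let $v\in K_1$ be a unit vector, let $C_X$ be an admissible corner that is invertible on $X$, and let $S:H_1\to X$ satisfy $SS^\dag\le\Lambda$. Set $J:=\one_{H_1}\otimes v^\dag:Y\to H_1$. Then there is a CPU map $F$ with $F^*(\rho)=\sigma$ for which
\[
\fA=\Lambda C_X,\qquad\fB=\fA^{1/2}SJ,\qquad S_v=S,\qquad D=\tr(S^\dag S)\,vv^\dag .
\]
\end{lemma}

\begin{proof}
The operator $T:=\Lambda^{-1/2}S$ is a contraction, so
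\[
C:=\begin{bmatrix}C_X&C_X^{1/2}TJ\\ J^\dag T^\dag C_X^{1/2}&J^\dag J\end{bmatrix}\qquad\text{on }X\oplus Y
\]
is positive. The off-diagonal blocks contribute to neither partial trace in~\eqref{eq:C}, and $J^\dag J=P_\omega^\perp\otimes vv^\dag$. Hence~\eqref{eq:C} holds. The stated formulas follow from~\eqref{eq:bayeschoi} and the invertibility of $\fA$ on $X$.
\end{proof}

\section{An example of positive Bayesian inference}\label{sec:example}

Before turning to general bounds, we exhibit a qutrit channel with a positive Bayesian inverse and no CPU one. Take $m=n=3$,
\[
\rho=\mathrm{diag}\big(\tfrac12,\tfrac12,0\big),\qquad\sigma=\mathrm{diag}\big(\tfrac34,\tfrac14,0\big),\qquad Se_3=\tfrac1{\sqrt3}\,e_1\otimes e_1+e_2\otimes e_2 .
\]
Then $\|\Lambda^{-1/2}S\|=1$. Lemma~\ref{lem:realize}, with $C_X=P_\omega\otimes\sigma$ and $v=e_3$, produces the channel
\[
F^*(A)=\begin{bmatrix}\frac34(A_{11}+A_{22})&0&\sqrt{3/8}\,A_{13}\\0&\frac14(A_{11}+A_{22})&\sqrt{1/8}\,A_{23}\\ \sqrt{3/8}\,A_{31}&\sqrt{1/8}\,A_{32}&A_{33}\end{bmatrix}.
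\]
Here $D=\frac43P_\xi^\perp$, so~\eqref{eq:PR} fails. On the other hand,
\[
G(A):=\begin{bmatrix}\frac12(A_{11}+A_{22})&0&A_{13}/\sqrt6\\0&\frac12(A_{11}+A_{22})&A_{23}/\sqrt2\\ A_{31}/\sqrt6&A_{32}/\sqrt2&A_{33}\end{bmatrix}
\]
is unital and satisfies $\sigma G(A)=F^*(\rho A)$, so it is a Bayes map. It is positive because, for $A=xx^\dag$, the Schur complement criterion reduces to
\[
\Big(\tfrac16|x_1|^2+\tfrac12|x_2|^2\Big)|x_3|^2\le\tfrac12\big(|x_1|^2+|x_2|^2\big)|x_3|^2 .
\]

\begin{remark}
Positive maps of this shape are known. The map $G$ is a merging in the sense of Marciniak and Rutkowski, whose construction generalizes a map of Miller and Olkiewicz (see~\cite[Section~3.2]{MR}). The point of the example is that Bayes' rule for a CPU map can force us to use such a map. No smaller example exists: $D=0$ unless both states are non-faithful, and Proposition~\ref{prop:upper} will show that both ranks must be at least two.
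\end{remark}

\section{A $k$-positive Bayes' theorem for matrix algebras}\label{sec:main}

\subsection{Matrix completion and $k$-positivity}

\begin{proposition}\label{prop:completion}
Let $k\ge1$. The pair $(F,\omega)$ has a $k$-positive Bayesian inverse if and only if $\fA^\dag=\fA$ and there is a self-adjoint operator $\fC$ on $Y$ such that $\tr_1\fC\le P_\xi^\perp$ and
\begin{equation}\label{eq:form}
\ip z{\fA z}+2\,\mathrm{Re}\ip z{\fB w}+\ip w{\fC w}\ge0
\end{equation}
for all $z\in X$ and $w\in Y$ with $\SR(z)\le k$ and $\SR(w)\le k$.
\end{proposition}

Note that $z+w$ may have Schmidt rank $2k$.

\begin{proof}
($\Rightarrow$) Let $\Gamma$ be the Choi matrix of a $k$-positive Bayesian inverse $G$. It is self-adjoint, and hence so is its compression $\fA$. By~\eqref{eq:bayeschoi}, $(P_\omega^\perp\otimes P_\xi)\Gamma=0$, so $\Gamma$ vanishes on $H_1\otimes K_0$. Set $\fC:=P_Y\Gamma P_Y$. Then $\tr_1\fC=P_\xi^\perp G(P_\omega^\perp)P_\xi^\perp\le P_\xi^\perp$. Write $z=\sum_{i=1}^kx_i\otimes u_i$ and $w=\sum_{i=1}^ky_i\otimes v_i$, with $x_i\in H_0$, $u_i\in K_0$, $y_i\in H_1$, and $v_i\in K_1$. For $t>0$, the vector
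\[
\zeta_t:=\sum_{i=1}^k(x_i+t^{-1}y_i)\otimes(u_i+tv_i)=z+w+t\sum_ix_i\otimes v_i+t^{-1}\sum_iy_i\otimes u_i
\]
has Schmidt rank at most $k$, and its last summand lies in $\ker\Gamma$. Letting $t\to0$ in $\ip{\zeta_t}{\Gamma\zeta_t}\ge0$ gives~\eqref{eq:form}.

($\Leftarrow$) Define $G$ by
\begin{equation}\label{eq:Gamma}
\Choi(G):=\fA+\fB+\fB^\dag+\fC+\tfrac1m\one_m\otimes\big(P_\xi^\perp-\tr_1\fC\big).
\end{equation}
This is a Bayes map by~\eqref{eq:bayeschoi}. Since $\tr_1(\Lambda C)=\hat\sigma\sigma=P_\xi$, we have $\tr_1\fA=P_\xi$ and $\tr_1\fB=0$, so $G$ is unital. These two facts do not use~\eqref{eq:form}. The last term in~\eqref{eq:Gamma} is positive, and the projections $P_X$ and $P_Y$ do not increase Schmidt rank. Hence~\eqref{eq:form} makes $\Choi(G)$ $k$-block positive.
\end{proof}

We will use one necessary condition and one sufficient condition that come out of this.

\begin{corollary}\label{cor:necessary}
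Suppose that $(F,\omega)$ has a $k$-positive Bayesian inverse, and let $v\in K_1$ be a unit vector. Then there is an operator $M\ge0$ on $H_1$ with $\tr M\le1$ such that
\begin{equation}\label{eq:CS}
\big|\ip{\fA^{1/2}z}{S_vy}\big|^2\le\|\fA^{1/2}z\|^2\,\ip y{My}
\end{equation}
for all $y\in H_1$ and all $z\in X$ with $\SR(z)\le k$.
\end{corollary}

\begin{proof}
Define $M$ by $\ip y{My}:=\ip{y\otimes v}{\fC(y\otimes v)}$, so that $\tr M=\ip v{(\tr_1\fC)v}\le1$. Apply~\eqref{eq:form} to $w=y\otimes v$ and to all complex multiples of $z$.
\end{proof}

\begin{corollary}\label{cor:sufficient}
Let $F$ be as in Lemma~\ref{lem:realize}, and let $N$ be a positive invertible operator on $X$ with $\tr(N^{-1}SS^\dag)\le1$. Then $(F,\omega)$ has a unital Bayes map $G$ with
\[
\Choi(G)\ge\fA^{1/2}(\one-N)\fA^{1/2}.
\]
\end{corollary}

\begin{proof}
Use $\fC:=J^\dag S^\dag N^{-1}SJ$ in~\eqref{eq:Gamma}. Then $\tr_1\fC\le vv^\dag\le P_\xi^\perp$, and
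\[
\fA+\fB+\fB^\dag+\fC=\fA^{1/2}(\one-N)\fA^{1/2}+R^\dag R,\qquad R:=N^{1/2}\fA^{1/2}+N^{-1/2}SJ.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:upper}
If $(F,\omega)$ has a $k$-positive Bayesian inverse, then $D\le c_k(\sigma)P_\xi^\perp$. If, in addition, $k\ge\min(r,s)$, then $(F,\omega)$ has a CPU Bayesian inverse.
\end{proposition}

\begin{proof}
Let $Z\subseteq X$ be a $\Lambda$-invariant subspace all of whose vectors have Schmidt rank at most $k$. Let $\Pi$ and $P_\fA$ be the projections onto $\fA^{1/2}Z$ and $\fA^{1/2}X$. For a unit vector $v\in K_1$, inequality~\eqref{eq:CS} gives $S_v^\dag\Pi S_v\le M$. Hence, by~\eqref{eq:Sv},
\[
\ip v{Dv}=\tr(S_v^\dag\Pi S_v)+\tr\big((P_\fA-\Pi)S_vS_v^\dag\big)\le1+\tr\big((P_\fA-\Pi)\Lambda\big).
\]
Decompose $X=\bigoplus_\lambda X_\lambda$ and $Z=\bigoplus_\lambda Z_\lambda$ into eigenspaces of $\Lambda$. Since $\fA^{1/2}$ preserves each $X_\lambda$,
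\[
\tr\big((P_\fA-\Pi)\Lambda\big)=\sum_\lambda\lambda\big(\dim\fA^{1/2}X_\lambda-\dim\fA^{1/2}Z_\lambda\big)\le\sum_\lambda\lambda\big(\dim X_\lambda-\dim Z_\lambda\big).
\]
The right side is $\tr\big((P_X-P_Z)\Lambda\big)$. If $k<r$, it equals $\sum_{i\le r-k}1/q_i$ for $Z=H_0\otimes\mathrm{span}\{f_{r-k+1},\dots,f_r\}$. If $k\ge\min(r,s)$, we may take $Z=X$, and we obtain~\eqref{eq:PR}.
\end{proof}

\subsection{Entangled kernels on the supported corner}

Call a subspace of $X$ \define{$k$-entangled} if each of its non-zero vectors has Schmidt rank greater than $k$. A positive operator with $k$-entangled kernel stays $k$-block positive under small self-adjoint perturbations. This is a familiar way of producing entanglement witnesses (see, for instance,~\cite[Section~6]{JLP}). Here it lets us hide a large part of $D$ from $k$-positivity.

\begin{lemma}\label{lem:hide}
Let $k\ge1$, and suppose that $\sigma$ is not invertible and $\dim H_1\ge rs$. Let $C_0$ be an admissible corner whose kernel $\cE\subseteq X$ is non-zero and $k$-entangled. For every $\eta\in(0,1)$, there is a CPU map $F$ with $F^*(\rho)=\sigma$ such that $(F,\omega)$ has a $k$-positive Bayesian inverse $G$ and
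\[
\|D\|=\tr(\Lambda P_\cE)+(1-\eta)^2 .
\]
If $\cE$ is orthogonal to $e_1\otimes K_0$, then $F$ and $G$ can be chosen so that $G$ is also Schwarz.
\end{lemma}

\begin{proof}
Set $P':=P_X-P_\cE$, $a:=\tr(\Lambda P_\cE)>0$, and $b:=\tr(\Lambda P')$. The subspaces $\cE$ and $H_0\otimes f_1$ are $\Lambda$-invariant and intersect trivially. Comparing dimensions in each eigenspace of $\Lambda$ gives $b\ge\tr(\Lambda P_{H_0\otimes f_1})=1/q_1\ge1$. Since $\dim H_1\ge\dim X$, we can choose $S:H_1\to X$ and $N$ with
\[
SS^\dag=\Lambda\Big(P_\cE+\frac{(1-\eta)^2}{b}P'\Big)\le\Lambda,\qquad N=\frac a\eta P_\cE+(1-\eta)P'.
\]
Then
\[
\tr(SS^\dag)=a+(1-\eta)^2\qquad\text{and}\qquad\tr(N^{-1}SS^\dag)=\eta+(1-\eta)=1 .
\]
For $\epsilon\in(0,1)$, the admissible corner $C_\epsilon:=(1-\epsilon)C_0+\epsilon P_\omega\otimes\sigma$ is invertible on $X$. Lemma~\ref{lem:realize}, applied to $C_\epsilon$ and $S$, gives a map $F$ with the required value of $\|D\|$. Corollary~\ref{cor:sufficient} gives a unital Bayes map $G$ with
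\[
\Choi(G)\ge\fW_\epsilon:=(\Lambda C_\epsilon)^{1/2}(\one-N)(\Lambda C_\epsilon)^{1/2}.
\]
The support of $\Lambda C_0$ is $P'$, so $\fW_\epsilon\to\eta\Lambda C_0$ as $\epsilon\to0$. The limit is a positive operator whose kernel in $X$ is $\cE$. Its quadratic form is therefore strictly positive on the compact set of unit vectors in $X$ of Schmidt rank at most $k$. Hence $G$ is $k$-positive for all small $\epsilon$.

Now suppose $\cE\perp e_1\otimes K_0$. Fix $A\in\Mat m$ and $u\in\C^n$. Set $a_j:=\sum_lA_{jl}e_l$ and $\zeta_j:=a_j\otimes u-e_j\otimes G(A)u$ for $1\le j\le m$. Since $G$ is unital and preserves adjoints, expanding gives
\[
\big\langle u,\big(G(A^\dag A)-G(A)^\dag G(A)\big)u\big\rangle=\sum_j\ip{\zeta_j}{\Choi(G)\zeta_j}\ge\sum_j\ip{P_X\zeta_j}{\fW_\epsilon P_X\zeta_j}.
\]
Let $\mathcal T$ be the closed cone of tuples $(z_1,\dots,z_m)\in X^m$ such that
\begin{equation}\label{eq:tuples}
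\SR\Big(z_j-P_\omega e_j\otimes(e_1^\dag\otimes\one)z_1\Big)\le1\qquad\forall\;j .
\end{equation}
The tuple $(P_X\zeta_j)_j$ lies in $\mathcal T$, because for it the vector in~\eqref{eq:tuples} is $P_\omega(a_j-A_{11}e_j)\otimes P_\xi u$. If a tuple in $\mathcal T$ has all its entries in $\cE$, then $(e_1^\dag\otimes\one)z_1=0$, so every $z_j$ is a product vector in $\cE$ and vanishes. Thus $\sum_j\ip{z_j}{\Lambda C_0z_j}$ is strictly positive on the unit sphere of $\mathcal T$. The cone $\mathcal T$ does not depend on $\epsilon$, $A$, or $u$. By compactness, $G$ is Schwarz for all small $\epsilon$.
\end{proof}

It remains to construct corners for which $\tr(\Lambda P_\cE)$ is large. Cubitt, Montanaro, and Winter~\cite{CMW} obtain $k$-entangled subspaces by placing on each diagonal of a matrix a space of vectors with more than $k$ non-zero entries. The next lemma is a block version of their idea, arranged so that the subspace is the kernel of an admissible corner.

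\begin{lemma}\label{lem:graded}
Let $1\le k<r$, let $\delta_1,\dots,\delta_r\in\Z^l$ be distinct, and let $H_0=\bigoplus_{\alpha\in\Z^l}H^\alpha$ be an orthogonal decomposition, with zero summands allowed. Set
\[
X^\beta:=\bigoplus_{i=1}^rH^{\beta+\delta_i}\otimes f_i,\qquad\text{so that}\qquad X=\bigoplus_{\beta\in\Z^l}X^\beta .
\]
Suppose that $\rho$ is scalar on each $H^\alpha$ and $\Lambda$ is scalar on each $X^\beta$. For every finite $I\subset\Z^l$, there is an admissible corner with $k$-entangled kernel $\cE=\bigoplus_{\beta\in I}\cE^\beta$, where $\cE^\beta\subseteq X^\beta$ and $\dim\cE^\beta$ is the sum of the $r-k$ smallest of the $r$ numbers $\dim H^{\beta+\delta_i}$.
\end{lemma}

\begin{proof}
Fix $\beta\in I$, and let $d$ be the sum of the $k$ largest of these numbers. Choose isometries $U_i:H^{\beta+\delta_i}\to\C^d$ such that any $k$ of their ranges are linearly independent. For example, let the ranges be spanned by disjoint sets of vectors of the form $(1,t,\dots,t^{d-1})$. The map
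\[
V_\beta:X^\beta\to\C^d,\qquad\sum_ih_i\otimes f_i\mapsto\sum_i\sqrt{q_i}\,U_ih_i
\]
is onto, so $\cE^\beta:=\ker V_\beta$ has the stated dimension. A non-zero vector in $\cE^\beta$ has more than $k$ non-zero components $h_i$. These components are mutually orthogonal, so the vector has Schmidt rank greater than $k$.

Let $C_0$ act on $X^\beta$ as $V_\beta^\dag V_\beta$ if $\beta\in I$, and as $P_\omega\otimes\sigma$ otherwise. It is positive, commutes with $\Lambda$, and has kernel $\cE$. Since $U_i^\dag U_i=\one$, every non-zero block of $C_0-P_\omega\otimes\sigma$ maps some $H^{\alpha'}\otimes f_{i'}$ to some $H^\alpha\otimes f_i$ with both $\alpha\ne\alpha'$ and $i\ne i'$. Such a block contributes to neither partial trace. Hence $C_0$ is admissible.

Finally, let $0\ne z=\sum_\beta z^\beta\in\cE$. Choose a real linear functional $\ell$ on $\mathbb R^l$ that is injective on $I$. For $t>0$, let $g_t$ be the tensor product of the operator acting as $t^{\ell(\alpha)}$ on each $H^\alpha$ and the operator acting as $t^{-\ell(\delta_i)}$ on each $f_i$. It preserves Schmidt rank and acts as $t^{\ell(\beta)}$ on $X^\beta$. If $\beta$ maximizes $\ell$ subject to $z^\beta\ne0$, then $t^{-\ell(\beta)}g_tz\to z^\beta$ as $t\to\infty$. Therefore $\SR(z)\ge\SR(z^\beta)>k$.
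\end{proof}

\subsection{The optimal constant}

\begin{theorem}[The optimal $k$-positive completion inequality]\label{thm:main}
Let $\sigma\in\Mat n$ be a non-invertible density matrix with non-zero eigenvalues $q_1\ge\dots\ge q_r$, and let $k\ge1$. Consider all $m$, all states $\omega=\tr(\rho\,\cdot\,)$ on $\Mat m$, and all CPU maps $F:\Mat n\stoch\Mat m$ such that $F^*(\rho)=\sigma$ and $(F,\omega)$ has a $k$-positive Bayesian inverse. All of them satisfy $\fA^\dag=\fA$, and
\[
\sup_{m,\omega,F}\;\Big\|\tr_{\Mat m}\big(\fB^\dag\hat\fA\fB\big)\Big\|=1+\sum_{i=1}^{r-k}\frac1{q_i}.
\]
For $k=1$, the supremum is unchanged if a Schwarz Bayesian inverse is required.
\end{theorem}

\begin{proof}
Self-adjointness and the upper bound are Propositions~\ref{prop:completion} and~\ref{prop:upper}. If $k\ge r$, apply Lemma~\ref{lem:realize} with $\rho=\mathrm{diag}(1,0)$, $C_X=P_\omega\otimes\sigma$, and $Se_2=e_1\otimes f_1$. Then $D=vv^\dag$, so a CPU Bayesian inverse exists by~\eqref{eq:PR} and the value $1$ is attained.

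Suppose $k<r$, and fix $L\ge2$. Let $\rho$ be $\sigma^{\otimes L}$ on $H_0:=K_0^{\otimes L}$, extended by zero on a space $H_1$ of dimension $r^{L+1}$. Take the tensors $f_{i_1}\otimes\dots\otimes f_{i_L}$ as the standard basis of $H_0$, with $e_1=f_1^{\otimes L}$. For $\alpha\in\Z^r$, let $H^\alpha$ be spanned by the basis tensors in which each $f_i$ occurs exactly $\alpha_i$ times. Let $\delta_1,\dots,\delta_r$ be the standard basis of $\Z^r$. Then $\rho$ acts on $H^\alpha$ as $q^\alpha:=\prod_iq_i^{\alpha_i}$, and $\Lambda$ acts on $X^\beta$ as $q^\beta$. Apply Lemma~\ref{lem:graded} with
\[
I:=\Big\{\beta\in\Z_{\ge0}^r\;:\;\sum_i\beta_i=L-1\Big\}\setminus\big\{(L-1)\delta_1\big\}.
\]
The resulting kernel $\cE$ is non-zero. It is orthogonal to $e_1\otimes K_0$, because $e_1\otimes f_i\in X^{L\delta_1-\delta_i}$ and $L\delta_1-\delta_i\notin I$.

For $\beta\in I$, the dimensions are multinomial coefficients:
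\[
\dim H^{\beta+\delta_i}=\binom L{\beta+\delta_i}=\binom{L-1}\beta\frac L{\beta_i+1}.
\]
Let $\Sigma(t_1,\dots,t_r)$ denote the sum of the $r-k$ smallest of $t_1,\dots,t_r$. Then
\begin{equation}\label{eq:expectation}
\tr(\Lambda P_\cE)=\sum_{\beta\in I}\binom{L-1}\beta q^\beta\;\Sigma\Big(\frac L{\beta_1+1},\dots,\frac L{\beta_r+1}\Big).
\end{equation}
The weights $\binom{L-1}\beta q^\beta$ form the multinomial distribution, with one point of mass $q_1^{L-1}\to0$ removed. By the weak law of large numbers, $L/(\beta_i+1)\to1/q_i$ in probability. Since $\Sigma$ is continuous and all terms in~\eqref{eq:expectation} are non-negative,
\[
\liminf_{L\to\infty}\tr(\Lambda P_\cE)\ge\Sigma\Big(\frac1{q_1},\dots,\frac1{q_r}\Big)=\sum_{i=1}^{r-k}\frac1{q_i}.
\]
Lemma~\ref{lem:hide}, with $L$ large and $\eta$ small, now gives pairs whose Bayesian inverse is both $k$-positive and Schwarz and for which $\|D\|$ is arbitrarily close to $c_k(\sigma)$.
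\end{proof}

\begin{remark}
For $k<r$, we have $c_k(\sigma)>c_{k+1}(\sigma)$, so the nearly extremal pairs have no $(k+1)$-positive Bayesian inverse. In particular, a Schwarz Bayesian inverse can exist when no $2$-positive one does.
\end{remark}

\begin{remark}
The constant measures the dephasing needed to make inference physically implementable. For $\theta\in[0,1]$, define a CPU map $F_\theta$ by
\[
F_\theta^*(A):=\theta F^*(A)+(1-\theta)\big(P_\xi F^*(A)P_\xi+P_\xi^\perp F^*(A)P_\xi^\perp\big).
\]
This leaves $\sigma$ and $\fA$ unchanged and replaces $D$ by $\theta^2D$. Thus, for non-invertible $\sigma$, the number $c_k(\sigma)^{-1/2}$ is the largest $\theta$ for which $k$-positive invertibility of $(F,\omega)$ always implies CPU invertibility of $(F_\theta,\omega)$.
\end{remark}

\section{Bayesian inversion for a fixed pair of states}\label{sec:fixed}

The priors in Theorem~\ref{thm:main} have growing dimension. In this section, both states are prescribed and only $F$ varies.

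\subsection{States that are uniform on their supports}

\begin{proposition}\label{prop:flat}
Suppose that $\rho=P_\omega/s$, $\sigma=P_\xi/r$, $r<n$, and $m-s\ge rs$. Let $1\le k<\min(r,s)$. The supremum of $\|D\|$ over all CPU maps $F$ with $F^*(\rho)=\sigma$ that have a $k$-positive Bayesian inverse is
\[
1+\frac rs(r-k)(s-k).
\]
\end{proposition}

\begin{proof}
Here $\Lambda=\frac rsP_X$. For the lower bound, use Lemma~\ref{lem:graded} with $l=1$, $\delta_i=i$, $H^j=\C e_j$ for $1\le j\le s$, and $I=\{\beta:X^\beta\ne0\}$. The spaces $X^\beta$ are the diagonals of an $s\times r$ array. Deleting the first $k$ cells of every diagonal leaves $(r-k)(s-k)$ cells, and this is $\dim\cE$. Now apply Lemma~\ref{lem:hide}.

For the upper bound, take $v$ and $M$ as in Corollary~\ref{cor:necessary}, let $\epsilon>0$, and set $N:=S_v(M+\epsilon\one)^{-1}S_v^\dag$. If $\zeta=\fA^{1/2}z$ with $\SR(z)\le k$, then~\eqref{eq:CS} with $y=(M+\epsilon\one)^{-1}S_v^\dag\zeta$ gives $\ip\zeta{N\zeta}\le\|\zeta\|^2$. Let $\mathcal V$ be spanned by the eigenvectors of $N$ with eigenvalue greater than $1$. It lies in the range of $\fA$, so $\hat\fA^{1/2}\mathcal V$ is a $k$-entangled subspace of the same dimension. A $k$-entangled subspace of $\C^s\otimes\C^r$ has dimension at most $(r-k)(s-k)$~\cite{CMW}. For $\Pi:=P_X-P_{\mathcal V}$, the inequality $\Pi N\Pi\le\one$ is equivalent to $S_v^\dag\Pi S_v\le M+\epsilon\one$. Hence
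\[
\ip v{Dv}=\tr(S_v^\dag\Pi S_v)+\tr(P_{\mathcal V}S_vS_v^\dag)\le1+\epsilon m+\frac rs(r-k)(s-k).
\]
Letting $\epsilon\to0$ completes the proof.
\end{proof}

\subsection{A dichotomy for arbitrary spectra}

We do not determine the optimal constant for every fixed pair $(\rho,\sigma)$. We can, however, say exactly which degrees of positivity give different notions of invertibility. If $\sigma$ is invertible, then $D=0$ and they all agree, so we exclude that case.

\begin{theorem}\label{thm:dichotomy}
Let $\rho\in\Mat m$ and $\sigma\in\Mat n$ be density matrices of ranks $s$ and $r$, with $r<n$. Let $\kappa$ be the sum of the $m-s$ largest eigenvalues of $\rho\otimes\hat\sigma$. Let $F$ range over the CPU maps with $F^*(\rho)=\sigma$.
\begin{enumerate}[i.]
\item If $\kappa\le1$, then every $F$ with $\fA^\dag=\fA$ has a CPU Bayesian inverse.
\item If $\kappa>1$, then some $F$ with $\fA^\dag=\fA$ has no positive Bayesian inverse. Moreover, for $k\ge1$, some $F$ has a $k$-positive but no $(k+1)$-positive Bayesian inverse if and only if $k<\min(r,s)$.
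\end{enumerate}
\end{theorem}

\begin{proof}
The operator $S_vS_v^\dag$ has rank at most $m-s$ and is bounded above by $\Lambda$. Its trace is therefore at most $\kappa$, which proves the first item. The ``only if'' in the second item is Proposition~\ref{prop:upper}. For the remaining claims, assume $\kappa>1$ and fix $0\le k<\min(r,s)$.

We first find a set $\Omega$ of at most $m-s$ cells $(j,i)$ in an $s\times r$ array such that $\sum_{(j,i)\in\Omega}p_j/q_i>1$ and at least $k$ of the $s$ rows do not meet $\Omega$. Choose $\Omega$ of least cardinality subject to the inequality. Then $|\Omega|\le m-s$, which settles $k=0$. For $k\ge1$, we have $r,s\ge2$ and $\sum_{j\le l}p_j/q_r\ge lr/s$ for $l\le s$.
\begin{itemize}
\item If $s>r$, then $l=s-r+1$ satisfies $lr-s=(s-r)(r-1)>0$. Hence $|\Omega|\le s-r+1\le s-k$.
\item If $s\le r$ and $p_1>q_r$, then $|\Omega|=1\le s-k$.
\item Otherwise, $1/s\le p_1\le q_r\le1/r\le1/s$. All $p_j/q_i$ then equal $1$, and we may take $\Omega=\{(1,1),(1,2)\}$, which meets one row.
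\end{itemize}

Choose a cell $(j_0,i_0)\in\Omega$, distinct rows $j_1,\dots,j_k$ not meeting $\Omega$, and distinct columns $i_1,\dots,i_k$ other than $i_0$. Let $S$ send $|\Omega|$ vectors of an orthonormal basis of $H_1$ to
\[
w_{ji}:=\theta\sqrt{p_j/q_i}\;e_j\otimes f_i+\begin{cases}\epsilon\sum_{l=1}^ke_{j_l}\otimes f_{i_l}&\text{if }(j,i)=(j_0,i_0),\\0&\text{otherwise,}\end{cases}\qquad(j,i)\in\Omega,
\]
and the others to zero. For $\theta<1$ close to $1$ and then $\epsilon>0$ small, $\Lambda^{-1/2}S$ is a contraction and $\tr(SS^\dag)>1$. Every $w_{ji}$ has Schmidt rank at most $k+1$.

If $k\ge1$, we adjust $S$ as follows. Consider a linear combination of the $w_{ji}$ in which $w_{j_0i_0}$ has a non-zero coefficient. Its submatrix on the rows $j_0,\dots,j_k$ and columns $i_0,\dots,i_k$ is triangular and invertible. Hence the range of $S$ is not spanned by vectors of Schmidt rank at most $k$, and so $SS^\dag\notin\mathcal S_k$. By duality, there is a $k$-block positive $W$ on $X$ with $\tr(WSS^\dag)<0$. For small $\eta>0$, the operator $N:=\one-\eta W$ is positive and invertible, and
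\[
\gamma:=\tr(N^{-1}SS^\dag)=\tr(SS^\dag)+\eta\tr(WSS^\dag)+O(\eta^2)<\tr(SS^\dag).
\]
After dividing $S$ by $\sqrt{\max(1,\gamma)}$, we have $\tr(N^{-1}SS^\dag)\le1<\tr(SS^\dag)$.

Apply Lemma~\ref{lem:realize} to $S$ and $C_X=P_\omega\otimes\sigma$. Then $\fA=\rho\otimes P_\xi$ is self-adjoint, and $\fA^{1/2}$ is a bijection of $X$ preserving Schmidt rank. For $k\ge1$, Corollary~\ref{cor:sufficient} gives a $k$-positive Bayesian inverse. Suppose, for any $k\ge0$, that a $(k+1)$-positive one existed. For each basis vector $y$ of $H_1$, we could take $\fA^{1/2}z=Sy$ in~\eqref{eq:CS} and obtain $\|Sy\|^2\le\ip y{My}$. Summing would give $\tr(SS^\dag)\le1$, a contradiction.
\end{proof}

\section{The complexity of $k$-positive Bayesian inversion}\label{sec:hard}

A \define{spectrahedral shadow} is an affine image of the solution set of a linear matrix inequality. For fixed $\rho$ and $\sigma$, the maps $F$ with a CPU Bayesian inverse form such a set, by~\eqref{eq:C} and~\eqref{eq:bayeschoi}. Moreover,~\eqref{eq:PR} decides membership by elementary linear algebra. We now show that the $k$-positive problem behaves very differently. The reason is that it contains every instance of $k$-block positivity.

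\begin{proposition}\label{prop:universal}
Let $d\ge2$, $m=d+2$, and $n=d^2+d+1$. There are density matrices $\rho\in\Mat m$ and $\sigma\in\Mat n$ and an affine assignment $W\mapsto F_W$, all with rational coefficients, with the following property. For every self-adjoint $W$ on $\C^d\otimes\C^d$ with $\|W\|\le\frac12$, the map $F_W$ is CPU and $F_W^*(\rho)=\sigma$. For every $k\ge1$, the pair $(F_W,\omega)$ has a $k$-positive Bayesian inverse if and only if $W$ is $k$-block positive.
\end{proposition}

\begin{proof}
The ordering of eigenvalues plays no role here. Write $\C^m=\C^d\oplus\C h_0\oplus\C h_1$ and $\C^n=\C^d\oplus\C u_0\oplus\C^{d^2}$. Set $q:=1/(2d^4)$, $c:=1/(d^2-d)$,
\[
\rho:=d^{-2}\one_d\oplus\big(1-\tfrac1d\big)\oplus0,\qquad\text{and}\qquad\sigma:=q\one_d\oplus(1-dq)\oplus0 .
\]
Let $U$ be a unitary from $Y=h_1\otimes\C^{d^2}$ to $X_0:=\C^d\otimes\C^d$ that matches the standard bases. Define $C=\Choi(F_W^*)$ as the direct sum of
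\begin{align*}
&\begin{bmatrix}q(\one+W)&qd\,U\\qd\,U^\dag&d^{-2}\one\end{bmatrix}\ \text{on }X_0\oplus Y,
&&(1-dq)\one-q\tr_2W\ \text{on }\C^d\otimes u_0,\\
&q(\one-c\tr_1W)\ \text{on }h_0\otimes\C^d,
&&1-dq+qc\tr W\ \text{on }h_0\otimes u_0,
\end{align*}
and zero elsewhere. The first block is positive because its Schur complement is $q(\frac12\one+W)$. The others are positive because $\|\tr_1W\|,\|\tr_2W\|\le d/2$ and $|\tr W|\le d^2/2$. When $W=0$, the compression of $C$ to $X$ is $P_\omega\otimes\sigma$, and both equations in~\eqref{eq:C} hold. The terms involving $W$ cancel in both equations, where for the second we use $(1-\frac1d)c=d^{-2}$. Thus~\eqref{eq:C} holds for all $W$ under consideration.

The operator $\Lambda$ is scalar on each of the four summands of $X$, so $\fA\ge0$. On $X_0$ we have $\fA=d^{-2}(\one+W)$, and $\fB=d^{-1}U$. Since $\dim H_1=1$, every $w\in Y$ is a product vector, and $\tr_1\fC\le P_\xi^\perp$ means $\fC\le P_Y$. We may therefore take $\fC=P_Y$ in Proposition~\ref{prop:completion}. Minimizing~\eqref{eq:form} over $w$ shows that a $k$-positive Bayesian inverse exists exactly when $\fA-\fB\fB^\dag$ is $k$-block positive. This operator is the direct sum of $d^{-2}W$ and a positive operator. Since $P_{X_0}$ does not increase Schmidt rank, the claim follows.
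\end{proof}

We combine this with three known results.
\begin{enumerate}[(a)]
\item Weak linear optimization over separable states is NP-hard~\cite{Gu,Gh}. That is, given a rational $\gamma>0$ and a self-adjoint $W$ on $\C^d\otimes\C^d$ with entries in $\mathbb Q[i]$ and $\|W\|\le1$, it is NP-hard to distinguish the case that $\ip z{Wz}\ge\gamma\|z\|^2$ for all product vectors $z$ from the case that $\ip z{Wz}<0$ for some product vector $z$.
\item Spectrahedral shadows are closed under affine preimages, finite intersections, and passage to the dual cone (see~\cite{GN}).
\item The set of separable states on $\C^3\otimes\C^3$, i.e.\ of the elements of $\mathcal S_1$ with trace one, is not a spectrahedral shadow. This is a theorem of Fawzi~\cite{Fa}.
\end{enumerate}

\begin{theorem}\label{thm:hard}
Fix $k\ge1$.
\begin{enumerate}[i.]
\item It is NP-hard, under polynomial-time Turing reductions, to decide whether a pair $(F,\omega)$ given by matrices over $\mathbb Q[i]$ has a $k$-positive Bayesian inverse.
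\item Let $\rho$ and $\sigma$ be as in Proposition~\ref{prop:universal} with $d=3k$. The convex set of CPU maps $F$ with $F^*(\rho)=\sigma$ that have a $k$-positive Bayesian inverse is not a spectrahedral shadow.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\phi:=k^{-1/2}\sum_{i=1}^ke_i\otimes e_i$. For a bipartite vector $\psi$, regard $\psi\otimes\phi$ as bipartite by grouping the two first factors and the two second factors. Its Schmidt coefficients are those of $\psi$, divided by $\sqrt k$ and repeated $k$ times. Hence the distance from $\psi\otimes\phi$ to the vectors of Schmidt rank at most $k$ equals the distance from $\psi$ to the product vectors.

For the first item, take $W$ and $\gamma$ as in (a), and set $t:=1+1/\gamma$ and
\[
W':=W\otimes\phi\phi^\dag+t\,\one\otimes(\one-\phi\phi^\dag).
\]
If $W$ is negative on a product vector $z$, then $W'$ is negative on $z\otimes\phi$, which has Schmidt rank $k$. Suppose instead that we are in the other case of (a). Write a vector of Schmidt rank at most $k$ as $\zeta=\psi\otimes\phi+\zeta'$ with $(\one\otimes\phi\phi^\dag)\zeta'=0$. There is a product vector $z$ with $\|\psi-z\|\le\|\zeta'\|$, so
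\[
\ip\zeta{W'\zeta}=\ip\psi{W\psi}+t\|\zeta'\|^2\ge\gamma\|z\|^2-2\|z\|\|\zeta'\|+\gamma^{-1}\|\zeta'\|^2\ge0 .
\]
The two cases are therefore distinguished by the $k$-block positivity of $W'/(2t)$. Applying the explicit construction of Proposition~\ref{prop:universal} to this matrix completes the reduction.

For the second item, suppose the set were a spectrahedral shadow. By Proposition~\ref{prop:universal} and (b), so would be the set of $k$-block positive $W$ on $\C^{3k}\otimes\C^{3k}$ with $\|W\|\le\frac12$, and so would be its dual cone $\mathcal S_k$. Let $\pi$ be a self-adjoint operator on $\C^3\otimes\C^3$. Every vector in the range of $\pi\otimes\phi\phi^\dag$ has the form $\psi\otimes\phi$, and $\SR(\psi\otimes\phi)=k\SR(\psi)$. Thus $\pi\otimes\phi\phi^\dag\in\mathcal S_k$ if and only if $\pi\in\mathcal S_1$. By (b), the separable states on $\C^3\otimes\C^3$ would form a spectrahedral shadow, contrary to (c).
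\end{proof}

\end{document}
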